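\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CA}{\mathrm{CA}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Pvk}{\mathcal{P}_{\le k}(V)}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}

\title{Monotone and Separable Set Functions:\\ Optimal Dimension and Covering Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many coordinates does a multiset-to-vector map $F$ need so that $F(S)\le F(T)$ holds exactly when $S\subseteq T$? Let $m^*(n,k)$ be the answer for multisets of at most $k$ elements from a ground set of size $n$. Sarangi, Sverdlov, Dym and De place it between $\log_2\log_3 n$ and $(k+2)^{k+2}\ln n$. For small $k$, results of Kierstead and Spencer on order dimension place it between $2^{k-2}\log_2\log_2 n$ and about $k2^k\log_2\log_2 n$. We prove a lower bound matching Spencer's construction: for every fixed $k\ge2$, the ratio $m^*(n,k)/\log_2\log_2 n$ has the same lower and upper limits as $\CA(k,h)/\log_2h$, where $\CA(k,h)$ is the least number of rows in a binary covering array of strength $k$ with $h$ columns. We then double, for large $k$, the 1973 lower bound of Kleitman and Spencer on $\CA(k,h)$. Together these results give $m^*(n,k)\ge(1-o(1))2^k\log_2\log_2 n$ as $k\to\infty$, throughout the range of Kierstead's bound. This improves his bound by a factor of four.
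\end{abstract}

\section{Introduction}

A multiset is a set whose elements may occur more than once. In containment search, multisets are stored as vectors, and the question whether $S$ is contained in $T$ is answered by comparing two vectors coordinate by coordinate. This paper asks how short the vectors can be if the answer must always be right. Throughout, $\log$ has base $2$.

\paragraph{Monotone and separable functions}
Following Sarangi, Sverdlov, Dym and De \cite{SSDD}, a map $F$ from multisets to $\R^m$ is \emph{monotone and separable} (MAS) if
\[
S\subseteq T\iff F(S)\le F(T).
\]
Let $m^*(n,k)$ be the least $m$ for which such a map exists on the multisets of cardinality at most $k$ over an $n$-element ground set. For $2\le k\le(n-1)/2$, they prove
\begin{equation}\label{eq:source}
\max\{2k,\ \log\log_3n\}\le m^*(n,k)\le\min\{n,\ (k+2)^{k+2}\ln n\}.
\end{equation}

\paragraph{Motivation for sharper bounds}
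The dimension is the number of comparisons in a containment test. It can be far below $n$ when the ground set is large and the multisets are small. In that regime the two sides of \eqref{eq:source} are exponentially far apart, in both $n$ and $k$.

\paragraph{Related works}
The number $m^*(n,k)$ is the order dimension of the poset of $1$-subsets and $k$-subsets of an $n$-set \cite{Dushnik,LS}. Bounds much stronger than \eqref{eq:source} are therefore already known, and they are our benchmark. Spencer \cite{Spencer} proved $m^*(n,k)=O(k2^k\log\log n)$. His construction starts from a binary covering array, a connection developed by Colbourn \cite{Colbourn}. Kierstead \cite{Kierstead} proved
\begin{equation}\label{eq:kierstead}
m^*(n,k)\ge2^{k-2}\log\log n\qquad\text{for }2\le k<\log\log n-\log\log\log n;
\end{equation}
we quote the form given in \cite[Section 3]{SV}. Ho\c{s}ten and Morris \cite{HM} solved the case $k=2$ exactly. For larger $k$, F\"uredi and Kahn \cite{FK} proved $m^*(n,k)\le\lceil(k+1)^2\ln n\rceil$, and Dushnik \cite{Dushnik} found the exact value when $k\ge2\sqrt n$. For fixed $k\ge3$, we know of no earlier improvement of \eqref{eq:kierstead}, and of no converse to Spencer's construction.

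\paragraph{Summary of our goal}
We address two questions. \textbf{(1)} Can a MAS function be substantially shorter than those built from covering arrays? \textbf{(2)} How far can the explicit bound \eqref{eq:kierstead} be raised?

\subsection{Main Results}

\paragraph{Characterization by covering arrays}
A covering array of strength $k$ with $m$ rows and $\lceil\log n\rceil$ columns gives a MAS function of dimension $m$. We show that, conversely, every MAS function of dimension $m$ gives such an array with $m$ rows and at least $(\log n)/m^2$ columns (Theorem~\ref{thm:main}). For fixed $k$ this loss is negligible, so the two problems have the same leading constants (Corollary~\ref{cor:limits}).

\paragraph{A lower bound for covering arrays}
We prove that an array of large strength $k$ with $h\to\infty$ columns needs $(1-o(1))2^k\log h$ rows (Theorem~\ref{thm:array}). The bound of Kleitman and Spencer \cite{KS} is $(\frac12-o(1))2^k\log h$.

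\paragraph{Explicit bounds for MAS functions}
For large $n$, and over the whole range of \eqref{eq:kierstead}, we replace the coefficient $\frac14\cdot2^k$ by $0.4\cdot2^k$ for all $k\ge3$, and by $(1-o(1))2^k$ as $k\to\infty$ (Theorem~\ref{thm:explicit}).

\paragraph{Summary of contributions}
\textbf{(1)} We show that Spencer's construction has the optimal leading constant for every fixed $k$. \textbf{(2)} We double the classical lower bound for binary covering arrays of large strength. \textbf{(3)} We improve the lower bound on $m^*(n,k)$ for every fixed $k\ge3$, by a factor tending to four.

\section{Existential characterization by covering arrays}

\paragraph{Notation}
The ground set $V$ has $n\ge2$ elements, and $\Pvk$ consists of its multisets of cardinality at most $k$. We write $[m]=\{1,\dots,m\}$, and $A^c=[m]\setminus A$ for $A\subseteq[m]$. Sets $A_1,\dots,A_h\subseteq[m]$ are \emph{$k$-independent} if, whenever we take at most $k$ distinct indices $a$ and choose $A_a$ or $A_a^c$ for each, the chosen sets have a common element. Their $m\times h$ incidence matrix is a \emph{binary covering array of strength $k$}. Let $\CA(k,h)$ be the least $m$ for which such sets exist, and put
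\[
\underline c_k=\liminf_{h\to\infty}\frac{\CA(k,h)}{\log h},\qquad
\overline c_k=\limsup_{h\to\infty}\frac{\CA(k,h)}{\log h}.
\]
The function $\CA(k,h)$ is nondecreasing in $h$. Uniformly random sets and a union bound give
\begin{equation}\label{eq:random}
\CA(k,h)\le\lceil k2^k\ln(2h)\rceil.
\end{equation}

\paragraph{Proofs}
The main text gives sketches. Appendix~\ref{app:proofs} contains the complete arguments.

\subsection{Prologue: Relation to suitable orders}

Given linear orders $<_1,\dots,<_m$ on $V$ and distinct $x,y\in V$, let
\[
W(x,y)=\{i\in[m]:y<_ix\},\qquad \cW(x)=\{W(x,y):y\in V\setminus\{x\}\}.
\]
Thus $W(y,x)=W(x,y)^c$. We call the orders \emph{$k$-suitable} if, for every $x$, any $k$ or fewer members of $\cW(x)$ have a common element. This says that $x$ lies above any $k$ other elements in one of the orders. (Much of the literature calls this $(k+1)$-suitable.) The following reduction is known \cite{Dushnik}, \cite[Lemma 3.1]{LS}.

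\begin{lemma}\label{lem:orders}
A MAS function $F:\Pvk\to\R^m$ exists if and only if $V$ has $m$ linear orders that are $k$-suitable. In that case $F$ can be taken of the form $F(S)=\sum_{x\in S}f(x)$.
\end{lemma}

\subsection{Existence of MAS functions: matching bounds}

The right inequality below is Spencer's construction. The left one is our converse.

\begin{theorem}[Dimension of MAS functions]\label{thm:main}
Let $n,k\ge2$ and $m=m^*(n,k)$. Then
\[
\CA\Bigl(k,\Bigl\lceil\frac{\log n}{m^2}\Bigr\rceil\Bigr)\le m\le\CA\bigl(k,\lceil\log n\rceil\bigr).
\]
\end{theorem}

\paragraph{Proof sketch}
Say that a collection of bipartitions $\{A,A^c\}$ is shattered if every choice of one side from each lies within a single family $\cW(x)$. By suitability, a shattered collection is $k$-independent. In any $X\subseteq V$, the most frequent value of $W(x,y)$ produces two subsets of size at least $2^{-m}|X|$ that disagree on one bipartition. Their numbers of shattered collections add. Hence $V$ shatters at least $2^{\lfloor(\log n)/m\rfloor}$ collections. There are fewer than $2^m$ bipartitions, so one of these collections is large.

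\medskip
For fixed $k$ we have $m=O(\log\log n)$, which gives the following consequence.

\begin{corollary}[Optimality of Spencer's construction]\label{cor:limits}
For every fixed $k\ge2$,
\[
\liminf_{n\to\infty}\frac{m^*(n,k)}{\log\log n}=\underline c_k,\qquad
\limsup_{n\to\infty}\frac{m^*(n,k)}{\log\log n}=\overline c_k.
\]
Moreover, let $\Delta_t\ge0$ be the largest value of $\CA(k,\lceil\log n\rceil)-m^*(n,k)$ over all $n$ with $\lceil\log\log n\rceil=t$. Then $\frac1u\sum_{t=1}^u\Delta_t=O_k(\log u)$ as $u\to\infty$.
\end{corollary}

So, averaged over scales, the construction wastes only $O_k(\log\log\log n)$ coordinates.

\section{Non-existence of short MAS functions}

Corollary~\ref{cor:limits} turns lower bounds for covering arrays into lower bounds for MAS functions. Kleitman and Spencer \cite{KS} (see also \cite[Theorem 14]{BBC}) proved that for $k\ge3$,
\begin{equation}\label{eq:KS}
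\underline c_k\ge\frac{k-2}{H_2(2^{1-k})-2^{2-k}},
\qquad H_2(x)=-x\log x-(1-x)\log(1-x).
\end{equation}
The right side exceeds $3.21$ for $k=3$, and is asymptotic to $2^{k-1}$. We first improve this for large $k$.

\subsection{Covering arrays of large strength}

\begin{theorem}[Lower bound on $\CA(k,h)$]\label{thm:array}
For every $\varepsilon\in(0,1)$ there are $k_0,h_0$ such that
\[
\CA(k,h)\ge(1-\varepsilon)2^k\log(h-k)\qquad\text{whenever }k\ge k_0\text{ and }h\ge h_0+k.
\]
In particular, $\underline c_k\ge(1-o(1))2^k$.
\end{theorem}

\paragraph{Proof sketch}
Put $L\approx\log h$, and let $X$ be a typical intersection of $k-t$ sets or complements, where $1\ll t\ll k$. We show that for any $P,Q\subseteq X$ with $|P|$ slightly below $L$, some further set of the family contains all of $P$ and nearly half of $Q$. The reason is that a point of an intersection of $j$ sets carries only about $j$ bits of information about them, or one bit per set. Revealing $P$ therefore leaves many of the sets undetermined, and resampling a suitable one keeps a further point with probability close to $\frac12$ or more. Each further complement thus shrinks an intersection of size $s$ to about $(s-L)/2$. Since $t$ complements cannot empty $X$, we get $2^{t-k}m\gtrsim(2^t-1)L$.

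\subsection{MAS functions with fixed or growing cardinality}

\begin{theorem}[Lower bounds on $m^*(n,k)$]\label{thm:explicit}
For every $\varepsilon\in(0,1)$ there are $k_0,n_0$ such that, for $n\ge n_0$ and $k\le\log\log n-\log\log\log n$,
\[
m^*(n,k)\ge
\begin{cases}
0.4\cdot2^k\log\log n&\text{if }k\ge3,\\
(1-\varepsilon)\,2^k\log\log n&\text{if }k\ge k_0.
\end{cases}
\]
\end{theorem}

\paragraph{Proof sketch}
For fixed $k$, combine Corollary~\ref{cor:limits} with \eqref{eq:KS} and Theorem~\ref{thm:array}. A growing $k$ is reduced to a fixed one by repeatedly lowering $k$ by one and discarding half of the orders. In total this costs only a factor of about $2^m$ in the size of the ground set.

\paragraph{Summary}
Table~\ref{tab:summary} compares the bounds on the coefficient of $\log\log n$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
&$k=3$&$k=4$&$k=5$&$k=6$&$k\to\infty$\\
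\midrule
Lower bound of \cite{SSDD}&1&1&1&1&1\\
Lower bound of \cite{Kierstead}&2&4&8&16&$\frac14\cdot2^k$\\
Our lower bound&\textbf{3.21}&\textbf{6.81}&\textbf{14.1}&\textbf{28.9}&$(1-o(1))2^k$\\
\midrule
Upper bound from \cite{Spencer,FS}&7.57&27.4&79.8&209.2&$k2^k\ln2$\\
\bottomrule
\end{tabular}
\caption{\it Asymptotic bounds on $m^*(n,k)/\log\log n$. Our entries for $k\le6$ combine Corollary~\ref{cor:limits} with \eqref{eq:KS}. The last one uses Theorem~\ref{thm:array}.}
\label{tab:summary}
\end{table}

\section{Conclusion and Future Work}

For multisets of bounded cardinality, finding short MAS functions and finding small covering arrays are the same problem to first order. Any change in the leading constant of one carries over to the other. We have raised both constants to $(1-o(1))2^k$. It remains to decide whether $\underline c_k/2^k$ is bounded, and whether the factor $m^2$ in Theorem~\ref{thm:main} can be reduced to $O(m)$.

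\section{Limitations}

\begin{itemize}
\item We identify the leading constants with $\underline c_k$ and $\overline c_k$ but do not evaluate them. A factor of order $k$ still separates the explicit bounds.
\item We do not show that $\underline c_k=\overline c_k$, or that $m^*(n,k)/\CA(k,\lceil\log n\rceil)\to1$ along all $n$.
\item The threshold $k_0$ given by our proof is very large. We do not address $k$ beyond the range of \eqref{eq:kierstead}.
\end{itemize}

\appendix
\begin{center}\textbf{\large Appendix}\end{center}

\section{Further discussion of related work}

Counting shattered sets, as in the proof of Theorem~\ref{thm:main}, is Pajor's method \cite{Pajor}. Alon, Hanneke, Holzman and Moran \cite{AHHM} extended it to partial concept classes. Our step is to view each $\cW(x)$ as a partial concept on the bipartitions of $[m]$, and to observe that shattered sets are covering arrays. After that step, \cite[Theorem 12]{AHHM} would give Theorem~\ref{thm:main} with $O(m^2)$ in place of $m^2$. We give a direct proof.

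The proof of Theorem~\ref{thm:array} starts from an idea behind \eqref{eq:KS}: a small subset of an intersection of many sets cannot usually identify those sets. The recursion $s\mapsto(s-L)/2$ is familiar for \emph{linear} codes, where it follows from shortening and averaging; see \cite{CZ} for linear intersecting codes and their relation to independent families. The new ingredient is Lemma~\ref{lem:flexible}, which obtains this recursion without linearity. Its proof uses a cleaning step in the spirit of F\"uredi \cite{Furedi} and a conditionally independent copy as in \cite{ZY}. The first step of Lemma~\ref{lem:regular} is the standard pinning argument \cite{Montanari,RT}. Lemma~\ref{lem:halving} is a form of Kierstead's halving argument \cite{Kierstead}.

\section{Proofs of the technical results}\label{app:proofs}

\subsection{Proofs of the characterization}

\begin{proof}[Proof of Lemma~\ref{lem:orders}]
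Given a MAS function $F$, let $<_i$ order $V$ by increasing $F(\{x\})[i]$, breaking ties arbitrarily. Let $T\subseteq V\setminus\{x\}$ have at most $k$ elements. Since $\{x\}\not\subseteq T$, some $i$ has $F(\{x\})[i]>F(T)[i]$. Also $F(T)[i]\ge F(\{y\})[i]$ for all $y\in T$. Hence $i\in W(x,y)$ for all $y\in T$.

Conversely, given $k$-suitable orders, let $r_i(x)\in[n]$ be the rank of $x$ in $<_i$, and set
\[
F(S)[i]=\sum_{x\in S}(k+1)^{r_i(x)},
\]
counting multiplicities. This map is monotone. If $S\not\subseteq T$, cancel their common part to obtain multisets $S',T'$ with disjoint supports and $S'\neq\emptyset$. Take $x\in S'$ and an order $<_i$ in which $x$ is above every element of $T'$. Then
\[
F(S)[i]-F(T)[i]=F(S')[i]-F(T')[i]\ge(k+1)^{r_i(x)}-k(k+1)^{r_i(x)-1}>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bound (Spencer).}
Let $h=\lceil\log n\rceil$. Identify $V$ with a subset of $\{0,1\}^h$, and take $k$-independent sets $A_1,\dots,A_h$ on $\CA(k,h)$ points. For each point $i$, define a lexicographic order $<_i$ in which the larger symbol at position $a$ is $1$ if $i\in A_a$, and $0$ otherwise. If $x$ and $y$ first differ at position $a$, then $W(x,y)$ is $A_a$ when $x_a=1$, and $A_a^c$ when $x_a=0$. The side depends only on $x$ and $a$, so the orders are $k$-suitable. Now apply Lemma~\ref{lem:orders}.

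\medskip\noindent\textbf{Lower bound.}
Fix $m$ orders that are $k$-suitable. A \emph{cut} is an unordered pair $\{A,A^c\}$ of nonempty subsets of $[m]$. A set $X\subseteq V$ \emph{shatters} a collection $\mathcal C$ of cuts if, for every choice of one side from each cut in $\mathcal C$, there is $x\in X$ such that $\cW(x)$ contains all the chosen sides. Here $\cW(x)$ is always computed in the full set $V$. Let $s(X)$ be the number of collections shattered by $X$. We claim that for integers $q\ge0$,
\begin{equation}\label{eq:shatter}
|X|\ge2^{mq}\quad\Longrightarrow\quad s(X)\ge2^q.
\end{equation}
For $q=0$, the empty collection is shattered. Let $q\ge1$. Some $A\subseteq[m]$ equals $W(x,y)$ for at least $2^{-m}|X|(|X|-1)$ ordered pairs of distinct elements of $X$. By suitability, $c=\{A,A^c\}$ is a cut. Put
\[
Y=\{x\in X:A\in\cW(x)\},\qquad Z=\{x\in X:A^c\in\cW(x)\}.
\]
These ordered pairs lie in $Y\times Z$, and an element occupies a given position in at most $|X|-1$ of them. Hence $|Y|,|Z|\ge2^{-m}|X|$, and by induction $s(Y),s(Z)\ge2^{q-1}$.

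Since $k\ge2$, no family $\cW(x)$ contains both $A$ and $A^c$. So no collection shattered by $Y$ or by $Z$ contains $c$. If $\mathcal C$ is shattered by $Y$ or by $Z$, it is shattered by $X$. If it is shattered by both, then $X$ also shatters $\mathcal C\cup\{c\}$. Thus $s(X)\ge s(Y)+s(Z)\ge2^q$, which proves \eqref{eq:shatter}.

Let $d$ be the largest size of a collection shattered by $V$. Any two elements shatter a single cut, so $d\ge1$. There are $2^{m-1}-1$ cuts, so $s(V)\le2^{(m-1)d}$. By \eqref{eq:shatter}, $\lfloor(\log n)/m\rfloor\le(m-1)d$, and therefore
\[
\log n<m\bigl((m-1)d+1\bigr)\le m^2d.
\]
Let $\{A_1,A_1^c\},\dots,\{A_d,A_d^c\}$ be a shattered collection. A choice of sides from at most $k$ of these cuts extends to a choice from all of them. It therefore lies in some $\cW(x)$, and by suitability the chosen sides have a common element. So $A_1,\dots,A_d$ are $k$-independent, and $m\ge\CA(k,d)\ge\CA(k,\lceil(\log n)/m^2\rceil)$.
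\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limits}]
Let $G(t)=\CA(k,2^t)$ for integers $t\ge0$, and $G(t)=0$ for $t<0$. By monotonicity, $G(t)/t$ has lower limit $\underline c_k$ and upper limit $\overline c_k$. For $t\ge1$ put $r(t)=1+\lceil2\log G(t)\rceil$. This is nondecreasing, and is $O_k(\log t)$ by \eqref{eq:random}. If $\lceil\log\log n\rceil=t$, then $2^{t-1}<\log n\le2^t$, so Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:sandwich}
G(t-r(t))\le m^*(n,k)\le\CA(k,\lceil\log n\rceil)\le G(t).
\end{equation}
As $r(t)=o(t)$, the lower limit of $m^*(n,k)/\log\log n$ is $\underline c_k$, and the upper limit is at most $\overline c_k$. For large $u$, taking $t=u+\lceil\sqrt u\rceil$ and $n=2^{2^t}$ gives $m^*(n,k)\ge G(u)$. So the upper limit equals $\overline c_k$. Finally, by \eqref{eq:sandwich} and telescoping,
\[
\sum_{t=1}^u\Delta_t\le\sum_{t=1}^u\bigl(G(t)-G(t-r(u))\bigr)\le r(u)G(u)=O_k(u\log u).\qedhere
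\]
\end{proof}

\subsection{Proof of the bound for covering arrays}

We write $H$ and $I$ for Shannon entropy and mutual information, in bits.

Let $B_1,\dots,B_g$ be subsets of a finite set $\Omega$, not necessarily distinct, and let $L=\log g$. For a tuple $J=(b_1,\dots,b_j)\in[g]^j$ and $K\subseteq[j]$, write
\[
J_K=(b_l)_{l\in K},\qquad X_K(J)=\Omega\cap\bigcap_{l\in K}B_{b_l}.
\]
Given parameters $C$ and $\eta$, call $J$ \emph{thin} if $|X_K(J)|\le2^{j-|K|}CL$ for every $K\subseteq[j]$. Call $J$ \emph{flexible} if, for all $P,Q\subseteq X_{[j]}(J)$ with $|P|\le(1-\eta)L$, some index $b$ not occurring in $J$ satisfies
\[
P\subseteq B_b\qquad\text{and}\qquad|Q\setminus B_b|\le\tfrac12|Q|+\eta L.
\]

\begin{lemma}\label{lem:flexible}
For all $C\ge1$ and $0<\eta\le\frac18$, there are $j$ and $g_0$ with the following property. If $g\ge g_0$ and at least half of the tuples in $[g]^j$ are thin, then some thin tuple is flexible.
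\end{lemma}

\begin{proof}
Define $D$, $\alpha>1$ and $r_0$ by
\[
D=\log\frac{2eC}{\eta},\qquad 2^{-\alpha}=\frac12-\frac{\eta}{2C},\qquad
r_0=\Bigl\lceil\frac{2D}{\eta}\Bigr\rceil+\Bigl\lceil\frac{2(D+1)}{\eta}\Bigr\rceil.
\]
Choose $j>r_0$ with $(j/r_0)^\alpha>j$, and put $\tau=\eta/(2Cj)$. These constants depend only on $C$ and $\eta$. Let $g$ be large, and suppose that no thin tuple is flexible.

For each thin $J$, fix $P_J,Q_J\subseteq X_{[j]}(J)$ witnessing this, with $|P_J|\le(1-\eta)L$. Since $|Q_J|\le CL$, every index $b$ not occurring in $J$ satisfies
\begin{equation}\label{eq:bad}
P_J\subseteq B_b\quad\Longrightarrow\quad
|Q_J\cap B_b|<\tfrac12|Q_J|-\eta L\le\Bigl(\frac12-\frac\eta C\Bigr)|Q_J|.
\end{equation}
For $0<p\le M$, a set of size at most $M$ has at most $(eM/p)^p$ subsets of size at most $p$. We have $P_J\subseteq X_K(J)$, and $X_K(J)$ is determined by $J_K$. Hence, among thin tuples,
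\begin{equation}\label{eq:countP}
\text{given $J_K$ with $|K|=j-r$, the set $P_J$ has at most $g^{(1-\eta)(r+D)}$ possible values.}
\end{equation}

\medskip\noindent\textbf{Step 1: cleaning.}
Discard the thin tuples for which no index $b$ outside $J$ has $P_J\subseteq B_b$. For such a tuple, $P_J$ determines the set of entries of $J$. By \eqref{eq:countP} with $K=\emptyset$, we discard at most $j^jg^{(1-\eta)(j+D)}$ tuples. This is $o(g^j)$, since $\eta j>D$. The remaining family $\cT$ has at least $g^j/4$ tuples, and by \eqref{eq:bad} each has $|Q_J|>2\eta L$.

For $K\subseteq[j]$ and $l\in[j]$, a \emph{predictor} for $(K,l)$ is a function of $(P_J,J_K)$. It is \emph{correct} on $J$ if its value is $b_l$, and \emph{perfect} if it is correct on all of $\cT$. Suppose some pair $(K,l)$ has no perfect predictor, but has one that is correct on at least $\tau|\cT|$ tuples. Then replace $\cT$ by those tuples, and repeat. Perfect predictors remain perfect, so this stops after at most $j2^j$ rounds. At the end,
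\begin{equation}\label{eq:sizeT}
|\cT|\ge\tfrac14\tau^{j2^j}g^j\ge g^{j-\eta D}.
\end{equation}
Let $\cl(K)\supseteq K$ be the set of $l$ for which $(K,l)$ has a perfect predictor, and let $f(K)=j-|\cl(K)|$. If $l\notin\cl(K)$, every predictor for $(K,l)$ is correct on fewer than $\tau|\cT|$ tuples.

\medskip\noindent\textbf{Step 2: many entries are undetermined.}
Let $|K|=j-r$. A tuple of $\cT$ is specified by $J_K$, by $P_J$, and by its $f(K)$ entries outside $\cl(K)$. By \eqref{eq:countP} and \eqref{eq:sizeT},
\[
j-\eta D\le(j-r)+(1-\eta)(r+D)+f(K).
\]
Equivalently,
\begin{equation}\label{eq:free}
f(K)\ge\eta r-D.
\end{equation}

\medskip\noindent\textbf{Step 3: an upper bound on entropy.}
Choose $J$ uniformly from $\cT$, and then $z$ uniformly from $Q_J$. Define
\[
\Phi(K)=H(z\mid P_J,J_K).
\]
This is nonincreasing in $K$. The pair $(P_J,J_K)$ determines the set $X_{\cl(K)}(J)$, which contains $z$. By thinness, $\Phi(K)\le f(K)+\log(CL)$. Also $\Phi([j])=\E\log|Q_J|\ge\log(2\eta L)$. Hence
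\begin{equation}\label{eq:upper}
\Phi(K)-\Phi([j])\le f(K)+D.
\end{equation}

\medskip\noindent\textbf{Step 4: an undetermined entry reveals more than one bit.}
We claim that
\begin{equation}\label{eq:drop}
\Phi(K)-\Phi(K\cup\{l\})\ge\alpha\qquad\text{for }l\notin\cl(K).
\end{equation}
Put $Y=(P_J,J_K)$. Draw $b'$ from the conditional law of $b_l$ given $Y$, conditionally independently of $(J,z)$. Since $Y$ includes $P_J$, we always have $P_J\subseteq B_{b'}$. The best predictor for $(K,l)$ succeeds with probability $\E\max_b\Pr[b_l=b\mid Y]$, and this is less than $\tau$. So $b'$ occurs in $J$ with probability at most $j\tau$. Given $(J,b')$, the point $z$ is still uniform on $Q_J$. By \eqref{eq:bad},
\[
\Pr[z\in B_{b'}]\le j\tau+\frac12-\frac\eta C=2^{-\alpha},
\qquad\text{whereas}\qquad\Pr[z\in B_{b_l}]=1.
\]
The left side of \eqref{eq:drop} is $I(z;b_l\mid Y)$. This equals the Kullback--Leibler divergence of the law of $(Y,z,b_l)$ from the law of $(Y,z,b')$. We have found an event of probability $1$ under the first law and at most $2^{-\alpha}$ under the second. By data processing, the divergence is at least $\alpha$.

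\medskip\noindent\textbf{Step 5: a random chain.}
Remove the elements of $[j]$ in a uniformly random order, obtaining $[j]=K_0\supset K_1\supset\dots\supset K_j=\emptyset$. Put
\[
v_r=\E f(K_r),\qquad a_r=\E\Phi(K_r)-\Phi([j])-D.
\]
Given $K_r$, the element of $K_{r-1}\setminus K_r$ is uniform among the $r$ elements outside $K_r$. It lies outside $\cl(K_r)$ with probability $f(K_r)/r$. Thus \eqref{eq:upper}, \eqref{eq:drop} and the monotonicity of $\Phi$ give
\[
a_0=-D,\qquad a_r\le v_r\le r,\qquad a_r-a_{r-1}\ge\frac{\alpha v_r}{r}\ge0\qquad(1\le r\le j).
\]
By \eqref{eq:free}, the increment is at least $\eta/2$ once $r\ge2D/\eta$. Hence $a_{r_0}\ge1$. For $r>r_0$ we have $v_r\ge a_r\ge1$, so Bernoulli's inequality gives
\[
a_{r-1}\le\Bigl(1-\frac\alpha r\Bigr)a_r\le\Bigl(\frac{r-1}{r}\Bigr)^{\alpha}a_r.
\]
Therefore $j\ge a_j\ge(j/r_0)^\alpha$, contrary to the choice of $j$.
\end{proof}

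The next lemma supplies the thin tuples.

\begin{lemma}\label{lem:regular}
For every integer $j\ge1$ and every $\eta>0$, there are integers $N,h_1$ and a constant $c>0$ with the following property. Every family of $h\ge h_1$ distinct subsets of $[m]$ contains distinct members $A_1,A_1',\dots,A_N,A_N'$ and a subfamily $\cG$ of at least $ch$ other members such that, with $\Omega=\bigcap_{a=1}^N(A_a\setminus A_a')$, at least half of the tuples $(E_1,\dots,E_j)\in\cG^j$ satisfy
\begin{equation}\label{eq:regular}
\Bigl|\Omega\cap\bigcap_{l\in K}E_l\Bigr|\le(1+\eta)2^{-2N-|K|}m\qquad\text{for all }K\subseteq[j].
\end{equation}
\end{lemma}

\begin{proof}
Choose $N$ with $e^{j^2/(4N)}\le1+\eta/2$. Let $R$ be an integer, large in terms of $j,\eta,N$, and put $\zeta=2R^{-1/2}$. For a family $\mathcal F$ and a uniformly random $A\in\mathcal F$, let
\[
\mathrm{cov}(\mathcal F)=\frac1{m^2}\sum_{x,y\in[m]}\bigl|\Pr[x,y\in A]-\Pr[x\in A]\Pr[y\in A]\bigr|.
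\]

\medskip\noindent\textbf{Step 1: a subfamily with small covariance.}
Let $A$ be uniform in the given family. Independently, let $\mathbf x=(x_1,\dots,x_{R+1})$ be uniform in $[m]^{R+1}$, and let $\xi_a$ indicate whether $x_a\in A$. For $0\le a\le R$ put $e_a=H(\xi_{a+1}\mid\xi_1,\dots,\xi_a,\mathbf x)\in[0,1]$. By symmetry,
\[
e_a-e_{a+1}=I(\xi_{a+1};\xi_{a+2}\mid\xi_1,\dots,\xi_a,\mathbf x),
\]
and for some $a<R$ this is at most $1/R$. By Pinsker's inequality, the absolute covariance of two indicators is at most the square root of their mutual information. Partition the family into at most $2^a$ cells according to $(\xi_1,\dots,\xi_a)$. By Jensen's inequality, we can fix $x_1,\dots,x_a$ so that the average of $\mathrm{cov}$ over the cells, weighted by size, is at most $R^{-1/2}$. Cells with $\mathrm{cov}\le\zeta$ then contain at least half of the family. One such cell $\cG_0$ has at least $2^{-R}h$ members.

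\medskip\noindent\textbf{Step 2: sampling.}
Draw $A_1,A_1',\dots,A_N,A_N',E_1,\dots,E_j$ independently and uniformly from $\cG_0$. Let $Z_K$ be the left side of \eqref{eq:regular}. If a fraction $(1+\theta_x)/2$ of $\cG_0$ contains $x$, then
\[
\E Z_K=2^{-2N-|K|}\sum_{x\in[m]}(1-\theta_x^2)^N(1+\theta_x)^{|K|}\le(1+\eta/2)2^{-2N-|K|}m,
\]
because each summand is at most $\exp(-N\theta_x^2+|K|\theta_x)\le e^{j^2/(4N)}$.

Fix $x,y\in[m]$. The probability that both lie in the intersection counted by $Z_K$ is a product of at most $2N+j$ numbers in $[0,1]$. So is the product of their separate probabilities. Corresponding factors differ by the covariance of the events $x\in A$ and $y\in A$, for $A$ uniform in $\cG_0$. Summing over $x,y$ gives $\operatorname{Var}Z_K\le(2N+j)\zeta m^2$.

For $R$ large enough, Chebyshev's inequality and a union bound over $K$ show that \eqref{eq:regular} holds with probability at least $0.9$. For $h$ large enough, the sampled sets are also all distinct with probability at least $0.9$. Fix $A_1,\dots,A_N'$ so that both events hold with conditional probability at least $\frac12$. Let $\cG$ be $\cG_0$ without these $2N$ sets, and take $c=2^{-R-1}$.
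\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:array}]
Choose an integer $t\ge2$ and $0<\eta\le\frac18$ such that, with $\sigma=1-4\eta$,
\[
\frac{(1-2^{-t})\sigma}{1+\eta}>1-\varepsilon.
\]
Put $C=(2^t-1)\sigma\ge1$. Take $j$ from Lemma~\ref{lem:flexible}, then $N$ from Lemma~\ref{lem:regular}, and let $k_0=2N+j+t$.

Consider $h$ subsets of $[m]$ that are $k_0$-independent, and hence distinct, with $h$ large. Apply Lemma~\ref{lem:regular}. Let $B_1,\dots,B_g$ be the intersections of the members of $\cG$ with $\Omega$. Then $L=\log g\ge\log h-O(1)$, where the constant depends only on $\varepsilon$. We claim that
\begin{equation}\label{eq:goal}
(1+\eta)2^{-2N-j}m>CL.
\end{equation}
Suppose not. By \eqref{eq:regular}, at least half of the tuples are thin, so Lemma~\ref{lem:flexible} gives a thin flexible tuple $J$. Starting from $U_0=X_{[j]}(J)$, we construct sets $U_0\supseteq\dots\supseteq U_t$ with
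\[
|U_a|\le(2^{t-a}-1)\sigma L.
\]
This holds for $a=0$ by thinness. Given $U_a$ with $a<t$, choose $P\subseteq U_a$ of size $\min\{|U_a|,\lfloor(1-\eta)L\rfloor\}$, and let $Q=U_a\setminus P$. Take an index $b$ as in the definition of flexibility, and put $U_{a+1}=U_a\setminus B_b=Q\setminus B_b$. If $Q$ is empty, so is $U_{a+1}$. Otherwise $|P|\ge(1-2\eta)L$, and
\[
|U_{a+1}|\le\frac{|U_a|-(1-2\eta)L}{2}+\eta L=\frac{|U_a|-\sigma L}{2}\le(2^{t-a-1}-1)\sigma L.
\]
Thus $U_t=\emptyset$. But $U_t$ is the intersection of the $2N$ sets and complements defining $\Omega$, of the members of $\cG$ indexed by $J$, and of the complements of at most $t$ other members of $\cG$. No member appears together with its complement. This contradicts $k_0$-independence and proves \eqref{eq:goal}.

By \eqref{eq:goal}, for all $h$ at least some $h_0$,
\[
\CA(k_0,h)\ge\frac{(1-2^{-t})\sigma}{1+\eta}\,2^{k_0}\bigl(\log h-O(1)\bigr)\ge(1-\varepsilon)2^{k_0}\log h.
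\]
Finally, restricting the other members of a $k$-independent family to one member, and to its complement, shows that $\CA(k,h)\ge2\,\CA(k-1,h-1)$. Hence for $k\ge k_0$ and $h\ge h_0+k$,
\[
\CA(k,h)\ge2^{k-k_0}\CA(k_0,h-k)\ge(1-\varepsilon)2^k\log(h-k).\qedhere
\]
\end{proof}

\subsection{Proof of the explicit bounds for MAS functions}

\begin{lemma}\label{lem:halving}
Let $2\le\kappa\le k$ and $m=m^*(n,k)$. If $n'$ is an integer with $2\le n'\le2^{-m}n-1$, then $m^*(n',\kappa)\le2^{\kappa-k}m$.
\end{lemma}

\begin{proof}
Fix $m$ orders on $V$ that are $k$-suitable. Say that $x$ \emph{wins} $U\subseteq[m]$ if $|U\cap W(x,y)|>|U|/2$ for all $y\ne x$. Each $U$ has at most one winner, so at least $n-2^m$ elements win no set. For each such $x$, starting from $[m]$, we can successively choose $y_1,\dots,y_{k-\kappa}\ne x$ so that
\[
U_x=[m]\cap W(x,y_1)\cap\dots\cap W(x,y_{k-\kappa})
\]
has size at most $2^{\kappa-k}m$. Some set $V'$ of $n'$ such elements shares a value $U_x=U$. For $x\in V'$ and at most $\kappa$ other elements of $V'$, some order puts $x$ above these elements and above $y_1,\dots,y_{k-\kappa}$. Its index lies in $U$. So the orders indexed by $U$ are $\kappa$-suitable on $V'$, and Lemma~\ref{lem:orders} applies.
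\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Fix $\kappa\ge2$ and $0<\gamma<1$ with $\gamma2^\kappa<\underline c_\kappa$. We show that $m^*(n,k)\ge\gamma2^k\log\log n$ for all large $n$ and all $\kappa\le k\le\log\log n-\log\log\log n$.

Otherwise $m=m^*(n,k)<\gamma2^k\log\log n\le\gamma\log n$. Lemma~\ref{lem:halving} then applies with $n'=\lfloor n^{1-\gamma}\rfloor-1$, and gives
\[
m^*(n',\kappa)<\gamma2^\kappa\log\log n=\bigl(\gamma2^\kappa+o(1)\bigr)\log\log n'.
\]
For $n$ large in terms of $\kappa$ and $\gamma$, this contradicts Corollary~\ref{cor:limits}.

For the first bound, take $\kappa=3$ and $\gamma=0.4$, since \eqref{eq:KS} gives $\underline c_3>3.21$. For the second, take $\gamma=1-\varepsilon$, and let $\kappa=k_0$ be given by Theorem~\ref{thm:array} with $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

\end{document}
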